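# Worst-Case Local Power of the Global Test in Functional Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global test of Zhu et al. (2019) for functional mixed effects models (FMEM) integrates pointwise Wald statistics for $q$ linear restrictions. This paper determines how much power spatial correlation can take from it. We work at levels $\alpha\le0.215$ and under root-$n$ local alternatives, assuming undersmoothing and consistent estimates of the covariance functions and the critical value. For each integrated noncentrality $\delta$, we find the exact infimum of the limiting power over covariance functions and effect shapes. It is attained under perfect spatial correlation. It equals the noncentral $\chi^2_q$ power if and only if $\delta$ reaches an explicit threshold, at which the power is below one half. We also prove that the noncentral $\chi^2_q$ power is the maximin value over all tests, and we construct randomized tests that come arbitrarily close to it for all $\delta$ at once. The global test is therefore maximin exactly from the threshold on.

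*Key words and phrases:* Functional response; Gaussian quadratic form; global test statistic; maximin power; sample size.

## 1. Introduction

Longitudinal imaging studies record a curve, such as a diffusion profile along a fiber tract, at a few visits per subject. Zhu et al. (2019) analyzed such data with a mixed model whose fixed and random effects are functions of location. Their global statistic $S_n$ is the integral of a Wald statistic over the tract, and it uses the covariance functions only on the diagonal. Its null distribution and its power, however, depend on the whole spatial correlation structure, which the random effects generally make nonseparable. When a study is being planned, pointwise variances and an average effect size can often be specified, but this structure seldom can.

Three questions follow: (i) what power is guaranteed by the pointwise quantities alone, (ii) when is that guarantee as good as the power for a single scalar outcome with the same average effect size, and (iii) can another test guarantee more?

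Earlier work on integrated tests gives limiting distributions and consistency against alternatives larger than $n^{-1/2}$ (Zhang and Chen, 2007; Zhu et al., 2012; Zhang and Liang, 2014; Zhu et al., 2019). Minimax detection theory gives rates for heterogeneous variances (Laurent et al., 2012) and sharp constants when many components contribute (Ingster and Suslina, 2003). Here a few components may dominate. Beran (1975) expanded the tail of a noncentral quadratic form with a given spectrum. The closest results are the extremal inequalities of Székely and Bakirov (2003), Roosta-Khorasani and Székely (2015) and Hallman (2024), and we use the first of these. They concern central quadratic forms at a fixed threshold. Question (i) concerns a noncentral form at a threshold that moves with the spectrum.

We answer the three questions for limiting local power at levels $\alpha\le0.215$, under the assumptions of Section 3.1. Theorem 1 gives the worst-case power at every effect size. Theorem 2 shows that it equals the scalar power whenever the latter is at least one half, and locates the exact point at which the two curves join. Theorem 3 shows that $S_n$ is maximin from that point on, and not below it. The proofs are in the Appendix.

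## 2. FMEM and the Global Test

### 2.1 Model Setup

For subject $i=1,\dots,n$ and visit $j=1,\dots,T_i$, we observe
$$y_{ij}(s)=x_{ij}^T\beta(s)+z_{ij}^Tb_i(s)+e_{ij,G}(s)+e_{ij,L}(s)\tag{2.1}$$
at $s_1,\dots,s_M\in[0,1]$. The $b_i$, $e_{ij,G}$ and $e_{ij,L}$ form three independent families of i.i.d. centered processes. The first two have covariance functions $\Sigma_b$ and $\Sigma_{e,G}$. The measurement errors $e_{ij,L}(s_m)$ are independent across $m$.

Let $X_i$ and $Z_i$ have columns $x_{ij}$ and $z_{ij}$, and let $y_i$ collect the visits of subject $i$. Define
$$\Sigma_i(s,s')=Z_i^T\Sigma_b(s,s')Z_i+\Sigma_{e,G}(s,s')I_{T_i},$$
$$Q^*(s,s')=E\{X_i\Sigma_i(s,s)^{-1}\Sigma_i(s,s')\Sigma_i(s',s')^{-1}X_i^T\},\qquad Q(s)=Q^*(s,s).$$
A hat means that the covariance functions are replaced by estimators and expectations by sample means.

### 2.2 Testing Procedure

The refined estimator $\tilde\beta(s)$ of Zhu et al. (2019) is the intercept $a_0$ in the minimizer of
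$$\sum_{i=1}^n\sum_{m=1}^MK_h(s_m-s)\left|\hat\Sigma_i(s_m,s_m)^{-1/2}\big[y_i(s_m)-X_i^T\{a_0+a_1(s_m-s)/h\}\big]\right|^2,$$
where $K_h=h^{-1}K(\cdot/h)$. The null hypothesis is $H_0:C\beta(s)=\beta_0(s)$ for all $s$, where $C$ has $q$ linearly independent rows. Put $V(s)=CQ(s)^{-1}C^T$, and let $\|\cdot\|$ be the norm of $\mathbb H=L^2([0,1];\mathbb R^q)$. The global statistic is
$$S_n=\|\xi_n\|^2,\qquad \xi_n(s)=\sqrt n\,\hat V(s)^{-1/2}\{C\tilde\beta(s)-\beta_0(s)\}.\tag{2.2}$$

We study coefficient functions $\beta_n=\beta+n^{-1/2}d$, where $\beta$ satisfies $H_0$ and both $\beta$ and $d$ are twice continuously differentiable. The standardized effect and the integrated noncentrality are
$$\mu(s)=V(s)^{-1/2}Cd(s),\qquad\delta=\|\mu\|^2.\tag{2.3}$$
Neither involves any correlation between locations.

Lemma 1 in the Appendix shows that $\xi_n\Rightarrow\mu+G$. Here $G$ is centered Gaussian, and its covariance operator $\Lambda$ has kernel
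$$V(s)^{-1/2}CQ(s)^{-1}Q^*(s,s')Q(s')^{-1}C^TV(s')^{-1/2}.$$
Let $c(\Lambda)$ be the upper $\alpha$ quantile of $\|G\|^2$. By the *global test* we mean the test that rejects when $S_n>\hat c_n$, for any critical values such that $\hat c_n\to c(\Lambda)$ in probability along the sequences $\beta_n$. The exact null percentile used in Theorem 3 of Zhu et al. (2019) is one such choice.

### 2.3 A Recombined Test

To answer question (iii) we need a competitor. It applies the rule of Lancaster (1961) for combining $p$-values to groups of principal components, with the eigenvalues serving as degrees of freedom. Write $F_\nu$ for the $\chi^2_\nu$ distribution function with real $\nu>0$. Set $F_0^{-1}=0$ and $c_\alpha=F_q^{-1}(1-\alpha)$.

Fix $\varepsilon>0$ such that $\alpha'=\alpha-2q\sqrt\varepsilon>0$. Draw independent uniform variables $U,U'$ on $(0,1)$, independently of the data.

Step (I): Put $t_j=\varepsilon(1+\varepsilon)^{j-U}$ for $j\ge0$. For $j\ge1$, let $B_j$ be the spectral projection of $\hat\Lambda$ for the interval $(t_{j-1},t_j]$, with rank $r_j$, and let $\nu_j=\operatorname{tr}(\hat\Lambda B_j)$. Set $B_0=I-\sum_{j\ge1}B_j$ and $\nu_0=(q-\sum_{j\ge1}\nu_j)_+$.

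Step (II): With $\hat\Lambda$ inverted on the range of $B_j$, compute
$$L=F_{\nu_0}^{-1}(U')+\sum_{j\ge1:\,r_j>0}F_{\nu_j}^{-1}\big\{F_{r_j}(\langle\xi_n,\hat\Lambda^{-1}B_j\xi_n\rangle)\big\},\qquad L_0=\|B_0\xi_n\|^2-\nu_0.$$

Step (III): Reject $H_0$ if $L>c_{\alpha'}$ or $L_0>\varepsilon^{1/4}$.

## 3. Theoretical Results

### 3.1 Assumptions

The law of the design is held fixed. The law of $(b_i,e_{ij,G},e_{ij,L})$ ranges over a class $\mathcal P$.

(A.1) The grid satisfies $\int_0^{s_m}f_0(s)\,ds=m/M$ for a continuous, positive density $f_0$ on $[0,1]$.

(A.2) The triples $(T_i,X_i,Z_i)$ are i.i.d., bounded, and independent of the random effects and errors. The matrix $E(X_iX_i^T)$ is nonsingular.

(A.3) Under each law in $\mathcal P$, the processes $b_i$ and $e_{ij,G}$ have continuous paths and covariance functions, $\Sigma_{e,G}(s,s)>0$ for all $s$, and the measurement errors have bounded variances. The class contains a law $P_0$ under which $b_i$ and $e_{ij,G}$ are Gaussian and constant in $s$.

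(A.4) The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Moreover, $Mh\to\infty$ and $nh^4\to0$.

(A.5) The estimators $\hat\Sigma_b$ and $\hat\Sigma_{e,G}$ have the symmetry of covariance functions. They are consistent in the supremum norm under each law in $\mathcal P$ and each sequence $\beta_n$.

**Remark 1:** Assumption (A.4) makes the smoothing bias negligible. Zhu et al. (2019, Theorem 2) study covariance estimators in the supremum norm under Lipschitz and moment conditions, but (A.5) asks for no rate. We impose no eigenvalue decay, eigengap or separability condition.

For a sequence of possibly randomized tests $\phi_n$, define the *guaranteed power* at $\delta$ as
$$\inf\ \liminf_{n\to\infty}E\phi_n,$$
where the infimum is over all laws in $\mathcal P$ and all $(\beta,d)$ with noncentrality $\delta$. The sequence has *asymptotic level* $\alpha$ if $\limsup E\phi_n\le\alpha$ for every law in $\mathcal P$ and every null $\beta$, with $d=0$. In both definitions the limit is taken model by model.

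### 3.2 Guaranteed Power of the Global Test

Let $\chi^2_\nu(\tau)$ denote a noncentral chi-squared variable with mean $\nu+\tau$. Define
$$\Pi(\delta)=P\{\chi^2_q(\delta)>c_\alpha\},\qquad \Pi_*(\delta)=\min_{0\le\eta\le\delta}P\{\chi^2_q(\delta-\eta)+\eta>c_\alpha\}.\tag{3.1}$$
The function $\Pi$ is the local power of the Wald test in a mixed model with a scalar response.

**Theorem 1.** *Assume (A.1)–(A.5) and $0<\alpha\le0.215$. For every $q\ge1$ and $\delta>0$, the guaranteed power of the global test equals $\Pi_*(\delta)$. The infimum is attained under $P_0$.*

Perfect spatial correlation is thus least favorable at every effect size. Under $P_0$, the variable $\eta$ in (3.1) is the spatial variance of the effect, $\int|\mu(s)-\int\mu|^2ds$. The lower bound uses only that $\Lambda$ has trace $q$ and norm at most one. It therefore holds for any Gaussian shift in a separable Hilbert space with these two properties.

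The next theorem finds the least favorable effect shape. For $\tau>0$, the densities of $\chi^2_q(\tau)$ and $\chi^2_{q+2}(\tau)$ cross at a single positive point $y(\tau)$; see Lemma 6.

**Theorem 2.** *Let $0<\alpha\le0.215$. The equation $y(\delta^*)=c_\alpha$ has a unique solution. It satisfies*
$$c_\alpha-q<\delta^*<c_\alpha-q+1,\qquad\Pi(\delta^*)<1/2.$$

*(i) If $\delta\ge\delta^*$, then $\Pi_*(\delta)=\Pi(\delta)$.*

*(ii) If $c_\alpha-q<\delta<\delta^*$, then $\Pi_*(\delta)<\Pi(\delta)$. The minimum in (3.1) is at $\eta=\delta-\tau$, where $\tau\in(0,\delta)$ is the unique solution of $y(\tau)-\tau=c_\alpha-\delta$.*

*(iii) If $0<\delta\le c_\alpha-q$, then $\Pi_*(\delta)=P(\chi^2_q>c_\alpha-\delta)<\Pi(\delta)$.*

For weak signals the hardest effect averages to zero along the tract, whereas for strong signals it is constant. The change takes place over an interval of $\delta$ of length less than one. Every target power of at least 50% falls in case (i).

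### 3.3 Optimality

**Theorem 3.** *Assume (A.1)–(A.5) and $0<\alpha<1$.*

*(i) No sequence of tests of asymptotic level $\alpha$ has guaranteed power above $\Pi(\delta)$ at any $\delta>0$.*

*(ii) The recombined test has asymptotic level $\alpha$. For each $\zeta>0$ and all sufficiently small $\varepsilon$, its guaranteed power is at least $\Pi(\delta)-\zeta$ for all $\delta>0$.*

*(iii) If $\alpha\le0.215$, the global test maximizes the guaranteed power at $\delta>0$ among tests of asymptotic level $\alpha$ if and only if $\delta\ge\delta^*$.*

Part (i) is the classical argument of Wald (1943), applied under $P_0$. The new point is that the bound can be reached although the spatial correlation is arbitrary. For $\alpha\le0.215$ and powers of one half or more, no use of the off-diagonal covariance in the statistic can improve the guarantee of $S_n$. Below $\delta^*$, the recombined test with small $\varepsilon$ does improve it. These statements compare guarantees, and do not rank tests at a particular covariance function.

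## 4. Numerical Illustration

For $q=1$, the threshold solves $\sqrt{\delta/c_\alpha}=\tanh\sqrt{\delta c_\alpha}$. At $\alpha=0.05$ we have $c_\alpha=3.841$ and $\delta^*=3.834$. Table 1 evaluates the formulas of Theorem 2.

Table 1: Limiting power for $q=1$ and $\alpha=0.05$.

| $\delta$ | 1 | 2 | 2.841 | 3.834 | 7.85 | 10.51 |
|---|---|---|---|---|---|---|
| Guarantee of the global test, $\Pi_*$ | 0.092 | 0.175 | 0.317 | 0.499 | 0.800 | 0.900 |
| Maximin value, $\Pi$ | 0.170 | 0.293 | 0.392 | 0.499 | 0.800 | 0.900 |

Suppose that a study should detect $C\beta(s)-\beta_0(s)=\Delta(s)$ with power 80%. In the usual local approximation it needs
$$n=7.85\Big/\int_0^1\frac{\Delta(s)^2}{V(s)}\,ds$$
subjects, whatever the spatial correlation. By Theorem 3, no test permits a smaller constant throughout $\mathcal P$.

## Bibliography

Barlow, R. E., Marshall, A. W., and Proschan, F. (1963), "Properties of probability distributions with monotone hazard rate," *Annals of Mathematical Statistics*, 34, 375–389.

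Beran, R. (1975), "Tail probabilities of noncentral quadratic forms," *Annals of Statistics*, 3, 969–974.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004), "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *Journal of Functional Analysis*, 214, 410–427.

Das Gupta, S. and Perlman, M. D. (1974), "Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test," *Journal of the American Statistical Association*, 69, 174–180.

Diaconis, P. and Perlman, M. D. (1990), "Bounds for tail probabilities of weighted sums of independent gamma random variables," in *Topics in Statistical Dependence*, IMS Lecture Notes 16, 147–166.

Hallman, E. (2024), "Extremal bounds for Gaussian trace estimation," arXiv:2411.15454.

Ingster, Yu. I. and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

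Lancaster, H. O. (1961), "The combination of probabilities: an application of orthonormal functions," *Australian Journal of Statistics*, 3, 20–33.

Laurent, B., Loubes, J.-M., and Marteau, C. (2012), "Non asymptotic minimax rates of testing in signal detection with heterogeneous variances," *Electronic Journal of Statistics*, 6, 91–122.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Roosta-Khorasani, F. and Székely, G. J. (2015), "Schur properties of convolutions of gamma random variables," *Metrika*, 78, 997–1014.

Székely, G. J. and Bakirov, N. K. (2003), "Extremal probabilities for Gaussian quadratic forms," *Probability Theory and Related Fields*, 126, 184–202.

Wald, A. (1943), "Tests of statistical hypotheses concerning several parameters when the number of observations is large," *Transactions of the American Mathematical Society*, 54, 426–482.

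Zhang, J. and Chen, J. (2007), "Statistical inferences for functional data," *Annals of Statistics*, 35, 1052–1079.

Zhang, J. and Liang, X. (2014), "One-way ANOVA for functional data via globalizing the pointwise $F$-test," *Scandinavian Journal of Statistics*, 41, 51–71.

Zhu, H., Chen, K., Luo, X., Yuan, Y., and Wang, J.-L. (2019), "FMEM: functional mixed effects models for longitudinal functional responses," *Statistica Sinica*, 29, 2007–2033.

Zhu, H., Li, R., and Kong, L. (2012), "Multivariate varying coefficient model for functional responses," *Annals of Statistics*, 40, 2634–2666.

## Appendix

We use two published results.

* *Prékopa (1973).* Integrating a log-concave function over some of its arguments gives a log-concave function of the others.
* *Székely and Bakirov (2003).* There are constants $\kappa_1=1.5364\ldots>\kappa_2>\cdots>1$ with the following property, where $\kappa_0=\infty$. Every nonnegative quadratic form $W$ in centered Gaussian variables with $EW=1$ satisfies $P(W\le x)\ge P(\chi^2_k/k\le x)$ for $\kappa_k\le x\le\kappa_{k-1}$. The statement extends to infinite sums by taking limits.

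Throughout, $\Gamma_a$ is a gamma variable with shape $a$, scale one and density $\gamma_a$. Variables that are added together are independent. For a nonnegative variable $Y$, put $H_Y(x)=E(e^Y;Y\le x)$.

### The Gaussian Limit

The first lemma is a version of Theorem 1(ii) of Zhu et al. (2019) in $\mathbb H$, under local alternatives.

**Lemma 1.** *Under (A.1)–(A.5), $\xi_n\Rightarrow\mu+G$ in $\mathbb H$, and $\hat\Lambda\to\Lambda$ in operator norm in probability. The eigenvalues of $\Lambda$ lie in $[0,1]$ and sum to $q$.*

*Proof.* Let $\vartheta(s)=(\Sigma_b(s,s),\Sigma_{e,G}(s,s))$. For $\vartheta=(\Omega,\omega)$, put $W_i(\vartheta)=X_i(Z_i^T\Omega Z_i+\omega I)^{-1}$. By (A.2) and (A.3), the range of $\vartheta(\cdot)$ has a compact convex neighborhood $\Theta$ on which $W_i$ has bounded derivatives of every order. The uniform law of large numbers and (A.5) give $\hat Q^*\to Q^*$ uniformly in probability. This proves the claim about $\hat\Lambda$.

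Put $\zeta_m(\vartheta)=n^{-1/2}\sum_iW_i(\vartheta)\{y_i(s_m)-X_i^T\beta_n(s_m)\}$. Each derivative of $\zeta_m$ has second moment bounded uniformly in $n$, $m$ and $\vartheta$. Sobolev embedding therefore bounds $E\sup_\Theta|\nabla\zeta_m|^2$ uniformly, and (A.5) gives
$$M^{-1}\sum_m|\zeta_m(\hat\vartheta(s_m))-\zeta_m(\vartheta(s_m))|^2=o_p(1).$$

Divide the normal equations for $\tilde\beta(s)$ by $nM$. Their matrix is $N_h(s)\otimes Q(s)+o_p(1)$ uniformly in $s$, where the usual local linear moment matrix $N_h(s)$ and its inverse are bounded. Kernel smoothing is uniformly bounded from the empirical $L^2$ norm on the grid to $L^2[0,1]$. The Taylor remainder of $\beta_n$ contributes $O_p(\sqrt n\,h^2)$. Hence, in $L^2$,
$$\sqrt n\{\tilde\beta(s)-\beta_n(s)\}=Q(s)^{-1}\sum_mw_m(s)\zeta_m(\vartheta(s_m))+o_p(1).$$
Here the local linear weights $w_m(s)$ sum to one, are $O\{(Mh)^{-1}\}$, and vanish for $|s_m-s|>h$.

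The measurement errors contribute $O\{(Mh)^{-1}\}$ to this sum in mean square. By continuity of the covariances, the remaining part differs by $o(1)$ in mean square from $n^{-1/2}\sum_iW_i(\vartheta(s))\{Z_i^Tb_i(s)+e_{i,G}(s)\}$. The Hilbert space central limit theorem now gives $\xi_n\Rightarrow\mu+G$.

Finally, $G(s)\sim N(0,I_q)$ for each $s$, so $\operatorname{tr}\Lambda=q$. Minkowski's inequality gives $\{E\langle G,\psi\rangle^2\}^{1/2}\le\int|\psi(s)|\,ds\le\|\psi\|$ for all $\psi\in\mathbb H$. ∎

For a finite measure $\sigma$ on $[0,1]$, let $J_\sigma\ge0$ have Laplace transform
$$Ee^{-tJ_\sigma}=\exp\Big\{-\int\frac{t}{1+\theta t}\,\sigma(d\theta)\Big\}.$$
An atom of mass $w$ at $\theta>0$ contributes a compound Poisson variable with rate $w/\theta$ and exponential jumps of mean $\theta$. An atom of mass $w$ at zero contributes the constant $w$. The law of $J_\sigma$ is weakly continuous in $\sigma$.

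Let $\mu_k$ be the coordinates of $\mu$ in a complete eigenbasis of $\Lambda$, with eigenvalues $\lambda_k\ge0$. Comparison of Laplace transforms gives
$$\|\mu+G\|^2\overset d=\|G\|^2+2J_\sigma,\tag{B.1}$$
where $\sigma$ places mass $\mu_k^2/2$ at $\lambda_k$ and so has total mass $\delta/2$. We treat the two summands in turn.

### The Central Part

Crossing properties of gamma sums go back to Diaconis and Perlman (1990). The logarithmic substitution below is a device used by Cordero-Erausquin et al. (2004).

**Lemma 2.** *Let $Y=x_0+\sum_k\lambda_k\Gamma_{1/2}^{(k)}$, where $x_0\ge0$, $0\le\lambda_k\le1$ and $0<\sum\lambda_k<\infty$. For $a>0$, put $D(x)=P(Y\le x)-P(\Gamma_a\le x)$. If $D(x_1)>0$, then $D(x)>0$ for all $x>x_1$.*

*Proof.* Write $H=H_Y$. With finitely many positive weights, the substitution $v_k=\log(\lambda_k\Gamma_{1/2}^{(k)})$ shows that $H(e^t)$ is a constant multiple of
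$$\int1\Big\{\log\Big(x_0+\sum_ke^{v_k}\Big)\le t\Big\}\prod_k\exp\{v_k/2-(\lambda_k^{-1}-1)e^{v_k}\}\,dv.$$
The integrand is log-concave in $(t,v)$, so $H(e^t)$ is log-concave in $t$. Passing to the limit gives the same conclusion for infinitely many weights.

Using right derivatives, it follows that $\ell(x)=xH'(x)/\{aH(x)\}$ is nonnegative and nonincreasing on $(x_0,\infty)$. Put $\rho(x)=e^{-x}H(x)/\gamma_{a+1}(x)$, and let $f=e^{-x}H'$ be the density of $Y$. Then
$$x\rho'/\rho=a(\ell-1),\qquad f/\gamma_a=\ell\rho.$$
Integration by parts gives
$$D(x)=\gamma_{a+1}(x)\{\rho(x)-1\}+\int_0^x\gamma_{a+1}(u)\{\rho(u)-1\}\,du.\tag{B.2}$$

Let $D(x_1)>0$, so that $x_1>x_0$. Suppose that $f(z)<\gamma_a(z)$ at some $z\ge x_1$. If $\ell(z)\ge1$, then $\rho$ is nondecreasing on $(0,z]$, and (B.2) forces $\rho(z)\ge\rho(x_1)>1$. This contradicts $\ell(z)\rho(z)<1$. Thus $\ell(z)<1$. Both $\ell$ and $\rho$ are then nonincreasing on $[z,\infty)$, so $f<\gamma_a$ on that whole interval.

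Now take $x>x_1$. If $f\ge\gamma_a$ on $[x_1,x]$, then $D(x)\ge D(x_1)>0$. Otherwise $f<\gamma_a$ on $[x,\infty)$, and $D(x)=\int_x^\infty(\gamma_a-f)>0$. ∎

**Lemma 3.** *If $\alpha\le0.215$, then $c_\alpha>q$ and*
$$P\{\|G\|^2\le c(\Lambda)-u\}\le P(\chi^2_q\le c_\alpha-u)\qquad\text{for all }u\ge0.$$

*Proof.* The Székely–Bakirov inequality with $W=\chi^2_1$ gives
$$P(\chi^2_q>q\kappa_q)\ge P(\chi^2_1>\kappa_q)\ge P(\chi^2_1>\kappa_1)>0.215.$$
Hence $c_\alpha>q\kappa_q>q$.

The distribution function of $\|G\|^2$ is continuous and strictly increasing on $(0,\infty)$. The same inequality with $W=\|G\|^2/q$ therefore gives $P(t\|G\|^2\le q\kappa_q)>P(\chi^2_q\le q\kappa_q)$ for $0<t<1$. By Lemma 2 with $Y=t\|G\|^2/2$ and $a=q/2$, this strict inequality also holds at $c_\alpha$. Letting $t\uparrow1$ yields $c(\Lambda)\le c_\alpha$.

We may therefore apply Lemma 2 again, with $Y=\{c_\alpha-c(\Lambda)+\|G\|^2\}/2$. Since $D(c_\alpha/2)=0$, we have $D\le0$ to the left of $c_\alpha/2$. This is the assertion. ∎

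### The Noncentral Part

Let $R_\theta$ denote convolution with the exponential density of mean $\theta$, and let $R_0$ be the identity. Then $R_\theta f+\theta(R_\theta f)'=f$.

**Lemma 4.** *If $f$ is the density of $\Gamma_a+J_\sigma$, then $R_1f$ is log-concave.*

*Proof.* Since $R_1f(x)=e^{-x}H_{\Gamma_a+J_\sigma}(x)$, it suffices to show that the last factor is log-concave.

Log-concavity of $H_Y$ is preserved by independent sums. This is a form of the closure theorem of Barlow et al. (1963), and it can be seen as follows. If $H_{Y_i}$ is log-concave, then $A_i(z)=\inf\{x:\log H_{Y_i}(x)\ge z\}$ is convex with values in $[0,\infty]$. Where finite, it carries the measure $e^zdz$ to $dH_{Y_i}$. Thus
$$H_{Y_1+Y_2}(x)=\iint1\{A_1(z_1)+A_2(z_2)\le x\}e^{z_1+z_2}\,dz_1dz_2,$$
which is log-concave by Prékopa's theorem.

The property holds for constants, and for $\Gamma_a$, where $H\propto x_+^a$. It also holds for a mixture of an atom at zero and an exponential law of mean $\theta\le1$, where $H$ is concave on $[0,\infty)$. The variable $\Gamma_a+J_\sigma$ has a continuous distribution function and is a weak limit of independent sums of such variables. The corresponding functions $H$ converge pointwise, which completes the proof. ∎

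**Lemma 5.** *Fix $a,x,\delta>0$. Among measures $\sigma$ on $[0,1]$ of mass $\delta/2$, the probability $P(\Gamma_a+J_\sigma\le x)$ is maximized by a measure supported on $\{0,1\}$.*

*Proof.* By weak approximation, it suffices to consider measures on a fixed finite set that contains $0$ and $1$. Let $\sigma$ be a maximizer on this simplex, and let $F$ and $f$ be the distribution function and density of $\Gamma_a+J_\sigma$. The maximum is positive, so $x>\sigma\{0\}$. The density $f$ is positive and continuous on $(\sigma\{0\},\infty)$.

The derivative of $F(x)$ with respect to the mass at $\theta>0$ is $\theta^{-1}(R_\theta F-F)(x)=-R_\theta f(x)$. The derivative with respect to the mass at zero is $-f(x)$. These derivatives are continuous in the masses. We claim that
$$R_\theta f(x)>\min\{f(x),R_1f(x)\}\qquad(0<\theta<1).\tag{B.3}$$
Given (B.3), moving a little mass from an interior point to a suitable endpoint increases $F(x)$. The maximizer therefore has no interior mass.

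To prove (B.3), put $u=R_\theta f$, $g=R_1f$ and $v=R_\theta g=R_1u$. By Lemma 4 and Prékopa's theorem, $g$ and $v$ are log-concave. Near $x$, the function $v$ is twice continuously differentiable and
$$u=v+v',\qquad g=v+\theta v',\qquad f=u+\theta u'.$$
There are three cases.

* If $v'(x)>0$, then $u(x)>g(x)$.
* If $v'(x)<0$, log-concavity gives $u'=v'+v''\le v'+(v')^2/v=v'u/v<0$ at $x$. Hence $u(x)>f(x)$.
* If $v'(x)=0$, then $g(x)=R_\theta g(x)$. Since $g$ vanishes on the negative axis and $g(x)>0$, it cannot be nondecreasing on $(-\infty,x]$. Log-concavity then gives $g'(x)<0$. Thus $u'(x)=v''(x)=g'(x)/\theta<0$, and again $u(x)>f(x)$. ∎

### Proof of Theorem 1

The variable $\|\mu+G\|^2$ has a continuous distribution function. By Lemma 1, the acceptance probability therefore converges to $P\{\|\mu+G\|^2\le c(\Lambda)\}$. Apply (B.1), then Lemma 3 conditionally on $J_\sigma$, and then Lemma 5:
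$$P\{\|\mu+G\|^2\le c(\Lambda)\}\le P(\chi^2_q+2J_\sigma\le c_\alpha)\le\max_{0\le\eta\le\delta}P\{\chi^2_q(\delta-\eta)+\eta\le c_\alpha\}.$$
This proves the lower bound on the power.

Under $P_0$, the matrix $V(s)$ is constant, and $G(s)$ equals a single $N(0,I_q)$ vector for all $s$. Hence $c(\Lambda)=c_\alpha$, and
$$\|\mu+G\|^2\overset d=\chi^2_q(\delta-\eta)+\eta,\qquad\eta=\delta-\Big|\int\mu\Big|^2.$$
Since $C$ has rank $q$, a smooth choice of $d$ gives $\mu(s)=\{\sqrt{\delta-\eta}+\sqrt{2\eta}\cos(2\pi s)\}(1,0,\dots,0)^T$ for any $\eta\in[0,\delta]$. The bound is therefore attained. ∎

### Proof of Theorem 2

Write $f_\nu(x;\tau)$ for the density of $\chi^2_\nu(\tau)$.

**Lemma 6.** *For each $\tau>0$, there is a number $y(\tau)$ such that $f_q(x;\tau)-f_{q+2}(x;\tau)$ has the sign of $y(\tau)-x$ for all $x>0$. The function $y$ is continuous and strictly increasing, with $y(0+)=q$. The function $y(\tau)-\tau$ is strictly decreasing, with values in $(q-1,q)$.*

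*Proof.* Let $r(z)=I_{q/2}(z)/I_{q/2-1}(z)$, a ratio of modified Bessel functions. It is the derivative of the cumulant generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^q$, so $r'>0$. The Bessel recurrences and series give
$$r'=1-r^2-\frac{q-1}zr,\qquad r(z)=\frac zq-\frac{z^3}{q^2(q+2)}+O(z^5).$$

The density ratio $f_{q+2}(x;\tau)/f_q(x;\tau)$ equals $zr(z)/\tau$ at $z=\sqrt{\tau x}$, and it increases from zero to infinity with $x$. The crossing point is therefore given parametrically by $\tau=zr(z)$ and $y=z/r(z)$. Put $\varphi=zr'/r>0$. The differential equation for $r$ gives
$$y-\tau=z(1/r-r)=q-1+\varphi.$$
Differentiating this identity yields
$$z\varphi'=\varphi+q-1-\varphi\sqrt{(\varphi+q-1)^2+4z^2}.$$

At any positive zero of $\varphi'$, one more differentiation shows that $\varphi''<0$. On the other hand, $\varphi=1-2z^2/\{q(q+2)\}+O(z^4)$, so $\varphi'<0$ near zero. A first positive zero of $\varphi'$ would have $\varphi''\ge0$. There is thus no such zero, and $\varphi$ decreases strictly with values in $(0,1)$. Finally, $d\log y/d\log z=1-\varphi>0$. ∎

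Since $c_\alpha>q$, Lemma 6 gives the existence and uniqueness of $\delta^*$ and the two bounds on it.

Fix $\delta>0$, and put $A(\tau)=P\{\chi^2_q(\tau)\le c_\alpha-\delta+\tau\}$ for $\tau\ge0$. Then $1-\Pi_*(\delta)=\max_{[0,\delta]}A$ and $1-\Pi(\delta)=A(\delta)$. The function $A$ vanishes where $x=c_\alpha-\delta+\tau\le0$. Elsewhere,
$$A'(\tau)=f_q(x;\tau)-f_{q+2}(x;\tau),$$
which has the sign of the strictly decreasing function $y(\tau)-\tau-(c_\alpha-\delta)$.

The maximizer on $[0,\delta]$ is therefore unique. It equals $\delta$ exactly when $y(\delta)\ge c_\alpha$, and it equals zero exactly when $q\le c_\alpha-\delta$. Otherwise it is the interior root. This proves (i)–(iii).

For $\delta=\delta^*$, the function $A$ is strictly decreasing on $[\delta^*,\infty)$. It tends to $1/2$, because $\chi^2_q(\tau)$ is asymptotically normal as $\tau\to\infty$. Hence $1-\Pi(\delta^*)=A(\delta^*)>1/2$. ∎

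### Proof of Theorem 3

At fixed noncentrality, the power of a chi-squared test decreases with the degrees of freedom (Das Gupta and Perlman, 1974). The next lemma shows that the direction is reversed when the noncentrality grows in proportion.

**Lemma 7.** *Let $0<\nu\le r$ and $W\sim\chi^2_r(\tau)$. Then $F_\nu^{-1}\{F_r(W)\}$ is stochastically at least as large as $\chi^2_\nu(\nu\tau/r)$. For $\tau=0$, it has the law $\chi^2_\nu$.*

*Proof.* The last assertion is immediate. For the first, fix $p\in(0,1)$ and $\rho=\tau/r$. Let $x_a$ be the $p$ quantile of $\Gamma_a$, and let $\pi_j$ be the Poisson probabilities with mean $a\rho$. It suffices to show that
$$\Psi(a)=P\{\chi^2_{2a}(2a\rho)\le2x_a\}=\sum_{j\ge0}\pi_jP(\Gamma_{a+j}\le x_a)$$
is nonincreasing in $a$.

The function $E_1(u)=\int_u^\infty t^{-1}e^{-t}dt$ has Laplace transform $t^{-1}\log(1+t)$. Consequently,
$$-\frac{\partial}{\partial c}P(\Gamma_c\le x)=\gamma_c(x)w(c),\qquad w(c)=\int_0^xe^uE_1(u)(1-u/x)^{c-1}du.$$
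Take $x=x_a$, so that $dx_a/da=w(a)$. Use $P(\Gamma_c\le x)-P(\Gamma_{c+1}\le x)=\gamma_{c+1}(x)$ and $a\rho\,\pi_{j-1}=j\pi_j$ to obtain
$$\Psi'(a)=\sum_{j\ge0}\pi_j\gamma_{a+j}(x)\{w(a)-w(a+j)-j/a\}.$$
The differentiated series converges locally uniformly. Since $ue^uE_1(u)\le1$,
$$w(c)-w(c+1)=\frac1x\int_0^xue^uE_1(u)(1-u/x)^{c-1}du\le\frac1c.$$
Summing over $c=a,\dots,a+j-1$ gives $w(a)-w(a+j)\le j/a$. Hence $\Psi'\le0$. ∎

*Proof of (i).* Work under $P_0$ with a fixed null $\beta$. Take the constant directions $d=Q^{-1}C^TV^{-1/2}\mu$, where $\mu\in\mathbb R^q$ and $|\mu|^2=\delta$. Each has noncentrality $\delta$.

Enlarge the experiment by revealing the measurement errors. What remains is a Gaussian mixed model with a scalar response. Its likelihood ratio against $d=0$ is $\exp(d^T\Delta_n-d^TQ_nd/2)$, where under the null $\Delta_n\Rightarrow N(0,Q)$ and $Q_n\to Q$ in probability.

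Average this ratio over $\mu$ uniform on the sphere, and call the result $\mathcal L_n$. Then $\mathcal L_n\Rightarrow\mathcal L$, the spherical average of $\exp(\mu^TN-\delta/2)$ with $N\sim N(0,I_q)$. This limit is a strictly increasing function of $|N|^2$. Let $k$ be its value at $|N|^2=c_\alpha$. The average power of $\phi_n$ satisfies
$$E_0(\phi_n\mathcal L_n)\le kE_0\phi_n+1-E_0\min(\mathcal L_n,k).$$
Its upper limit is thus at most
$$k\alpha+E(\mathcal L-k)_+=E(\mathcal L;|N|^2>c_\alpha)=\Pi(\delta).$$
By Fatou's lemma, the infimum over $\mu$ of the lower limit of the power obeys the same bound.

*Proof of (ii).* Almost surely, no $t_j$ is an eigenvalue of $\Lambda$. Condition on such a value of $U$. By Lemma 1, the spectral projections converge in norm in probability. Hence $(L,L_0)$ converges in law to the same pair computed from $(\mu+G,\Lambda)$. We now use the notation of Section 2.3 for these limits, and put $\delta_j=\|B_j\mu\|^2$.

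The quadratic forms inside $L$ are independent $\chi^2_{r_j}(\tau_j)$ variables, with
$$\tau_j\ge\delta_j/t_j,\qquad r_jt_{j-1}<\nu_j\le r_j.$$
Therefore $\nu_j\tau_j/r_j\ge\delta_j/(1+\varepsilon)$. Since $\sum_{j\ge0}\nu_j=q$, Lemma 7 shows that $L\sim\chi^2_q$ under the null. In general, $L$ is stochastically at least $\chi^2_q\{(\delta-\delta_0)/(1+\varepsilon)\}$.

On the range of $B_0$, the eigenvalues of $\Lambda$ are at most $\varepsilon$ and sum to $\nu_0$. Thus $L_0$ has mean $\delta_0$ and variance at most $2q\varepsilon+4\varepsilon\delta_0$. Under the null, Chebyshev's inequality gives $P(L_0\ge\varepsilon^{1/4})\le2q\sqrt\varepsilon$. The portmanteau theorem, applied to the closure of the rejection region, shows that the test has asymptotic level $\alpha$.

If $\delta_0\ge2\varepsilon^{1/4}$, Chebyshev's inequality gives $P(L_0\le\varepsilon^{1/4})\le2q\sqrt\varepsilon+8\varepsilon^{3/4}$. Otherwise we use the bound on $L$. The rejection region is open, so the guaranteed power is at least
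$$\min\left[1-2q\sqrt\varepsilon-8\varepsilon^{3/4},\ P\left\{\chi^2_q\left(\frac{(\delta-2\varepsilon^{1/4})_+}{1+\varepsilon}\right)>c_{\alpha'}\right\}\right].$$
As $\varepsilon\to0$, this nondecreasing function of $\delta$ converges pointwise to $\Pi$. The convergence is uniform on $[0,\infty)$, because $\Pi$ is continuous and tends to one.

*Proof of (iii).* By (i) and (ii), the supremum of the guaranteed power at $\delta$ over all tests of asymptotic level $\alpha$ is $\Pi(\delta)$. The global test has asymptotic level $\alpha$ by Lemma 1. By Theorems 1 and 2, it attains this supremum if and only if $\delta\ge\delta^*$. ∎
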